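\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \e {\varepsilon}
\def \s {\sigma}
\def \TT {\mathcal{T}}
\def \RR {\mathcal{R}}
\def \EE {\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ES}{ES}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\tens}[1]{#1 \otimes #1}

\begin{document}

\title[Exact asymptotics for random submatrices]
{Random submatrices: exact spectral asymptotics through isotropic test vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the spectral norm of a random row submatrix $A|_Q$ of an arbitrary
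matrix $A$ up to a factor $1+o(1)$, provided only that this norm is much
larger than the length of every row. The answer is a tail average of the
scalar random variable $|A|_Q u|^2$, maximized over the isotropic unit
vectors $u$ that are {\em independent} of the sample. If the rows of $A$ form
an orbit, it becomes the largest norm of a reweighting of $A$ with entropy at
most $\log r$, where $r$ is the numerical rank. The same principle applies to
the smallest singular value, to the sum of any number of top eigenvalues, and
to the error of length-squared sampling. These results follow from a
dimension-free converse, with constant one, to Peierls' trace inequality for
sums of rank one matrices with independent coefficients.
\end{abstract}

\maketitle

\section{Introduction}

Keep each row of a large matrix $A$ independently at random, and call the
resulting matrix $A|_Q$. What are its singular values? The known answers are
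mostly of two kinds:
\begin{enumerate}
\item bounds that hold for all $A$, contain a logarithmic factor, and are
  attained by the worst $A$;
\item exact asymptotics, for particular ensembles or under assumptions that
  make the logarithmic term negligible.
\end{enumerate}
We give an exact answer for all $A$, valid also when the logarithmic term is
the main one. This includes the sample size $r \log r$ at which the sampling
algorithms begin to work.

\subsection{The spectral norm: exact decay}

Suppose the rows of $A$ have lengths at most $\sqrt{R}$ and each is kept with
probability $p$. Rudelson and Vershynin (\cite{RV}, Theorem 1.8) proved that
\begin{equation} \label{RV}
  \E \|A|_Q\| \le C \big( \sqrt{p}\, \|A\| + \sqrt{R \log q} \big),
\end{equation}
where $q \ge 2$ is the expected number of rows kept. In fact they have an
average of the $1/p$ largest lengths in place of $\sqrt R$. The matrix
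Chernoff inequality \cite{AW, Tr} supplies the constants for the worst matrix,
which consists of repeated orthogonal rows; see \cite{JMSW} for a recent
version. For a given matrix, such bounds can be too large by an unbounded factor.

To describe the true value, we need two definitions. A random unit vector $u$
in dimension $n$ is a {\em test vector} if $\E \tens{u} = I/n$ and $u$ is
independent of the random matrix under study. For a random variable $X$ and
$0 < \alpha \le 1$, the mean of $X$ over the $\alpha$-fraction of the outcomes
where it is largest is
$$
\ES_\alpha(X) = \inf_x \big[ x + \alpha^{-1} \E (X-x)_+ \big].
$$
This quantity is known as the expected shortfall, see \cite{RU}.

\begin{theorem} \label{t: norm}
  Let $A$ be an $N \times n$ matrix whose rows have Euclidean lengths at most
  $\sqrt R$. Let $Q$ contain each $j \le N$ independently, with an arbitrary
  probability $p_j$. Set
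  $$
  \Lambda = \max_u \, \ES_{1/n} \big( |A|_Q \, u|^2 \big),
  $$
  the maximum being over all test vectors. Then
  $$
  \big| \E \|A|_Q\|^2 - \Lambda \big| \le C \big( R^{1/3} \Lambda^{2/3} + R \big).
  $$
\end{theorem}
Throughout, $C$ and $c$ stand for positive absolute constants.

So either the norm of the submatrix is of the order of the longest row of $A$
at most, or its square is $(1+o(1))\Lambda$. Although the top singular vector of
$A|_Q$ depends on the whole sample, $\Lambda$ involves only the distributions
of the scalar sums $|A|_Q \, u|^2$ for fixed $u$.

\begin{remark}[Optimality]
  The condition $R = o(\Lambda)$ cannot be dropped from the asymptotic
  formula: the error can be of order $\sqrt{R\Lambda}$, see
  Section~\ref{s: optimality}. We do not know whether the exponent $1/3$ can be
  raised to $1/2$.
\end{remark}

\subsection{The spectral norm: entropy and numerical rank}

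Now let all $p_j$ be equal to $p \in (0,1)$, and let $x_j^*$ be the rows of $A$.
Changing the probability of a row from $p$ to $w$ costs the entropy
$$
h(w) = w \log \frac{w}{p} + (1-w) \log \frac{1-w}{1-p}.
$$
Recall from \cite{RV} the numerical rank $r = \|A\|_F^2 / \|A\|^2$, and put
$$
\EE = \max \Big\{ \Big\| \sum_j w_j \, \tens{x_j} \Big\| :
   \ w \in [0,1]^N, \ \sum_j h(w_j) \le \log r \Big\}.
$$
Call $A$ {\em transitive} if a compact group of linear isometries permutes
the matrices $\tens{x_j}$, counted with multiplicity, transitively. Examples
are circulant matrices, incidence matrices of edge-transitive graphs, and
arbitrary sets of columns of the discrete Fourier matrix.

\begin{theorem} \label{t: entropy}
  Assume that $r \ge 100$ and $R \le \EE$, and let
  $\e = (R/\EE)^{1/3} + \frac{\log \log r}{\log r}$. Then
  $$
  \E \|A|_Q\|^2 \le (1 + C\e) \, \EE.
  $$
  If $A$ is transitive, then also $\E \|A|_Q\|^2 \ge (1 - C\e) \, \EE$.
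\end{theorem}

For transitive matrices, the logarithm in the sampling bounds is thus an
entropy budget, and the budget is asymptotically $\log r$.

\subsection{The whole spectrum: a converse to Peierls' inequality}

Both theorems come from a result on the random self-adjoint $n \times n$ matrices
\begin{equation} \label{model}
  S = G + \sum_{j=1}^N \xi_j U_j.
\end{equation}
Here $G$ is an arbitrary fixed self-adjoint matrix, $U_j$ are fixed orthogonal
projections of rank one, and $\xi_j$ are independent real random variables with
\begin{equation} \label{parameters}
  \E \xi_j = 0, \qquad |\xi_j| \le R, \qquad
  \|\E (S-G)^2\| = \Big\| \sum_j \E \xi_j^2 \, U_j \Big\| \le \s^2.
\end{equation}
Let $S_+$ be the positive part of $S$, and define
$$
\TT(S) = n \max_u \E \ip{Su}{u}_+ ,
$$
again over all test vectors. Since $\ip{Su}{u}_+ \le \ip{S_+ u}{u}$, we have
\begin{equation} \label{Peierls}
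  \TT(S) \le \E \tr S_+ ,
\end{equation}
which is a form of Peierls' inequality. It would be an equality if $u$ could
be a random eigenvector of $S$. Our main result says that little is lost by
requiring $u$ to be independent of $S$.

\begin{theorem} \label{t: main}
  Let $S$ satisfy \eqref{model} and \eqref{parameters}, and let
  $0 < \eta \le 1/2$. Put $S_\eta = G + (1-\eta)(S-G)$ and
  $\tau = C (\s / \sqrt{\eta} + R / \eta^2)$. Then
  $$
  \E \tr (S_\eta - \tau I)_+ \le \TT(S).
  $$
\end{theorem}

There is no dependence on $n$, $N$ or $\|G\|$ in $\tau$. We may replace $G$
by $G - xI$, so the theorem describes the mean eigenvalue distribution above
every level $x$, however small its mass is there.

Denote the eigenvalues by $\lambda_1(S) \ge \cdots \ge \lambda_n(S)$, and let
$$
\Lambda_k(S) = \max_u \, \ES_{k/n} \big( \ip{Su}{u} \big).
$$

\begin{theorem} \label{t: eigenvalues}
  Let $S$ satisfy \eqref{model} and \eqref{parameters}, and let
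  $\Delta = \E \|S - G\|$. For all $1 \le k \le n$ and $0 < \eta \le 1/2$,
  $$
  \Big| \E \, \frac{\lambda_1(S) + \cdots + \lambda_k(S)}{k} - \Lambda_k(S) \Big|
  \le C \Big( \eta \Delta + \frac{\s}{\sqrt \eta} + \frac{R}{\eta^2} \Big).
  $$
\end{theorem}

The error is $o(\Delta)$ for a suitable $\eta$ whenever $\s + R = o(\Delta)$.
Applied to $-S$, the theorem describes the bottom of the spectrum, and in
particular the smallest singular value of $A|_Q$. In Section~\ref{s: example}
we compute both edges for random sampling of polynomials.

\subsection{Length-squared sampling: the exact error}

The low rank approximations in \cite{RV} rest on a law of large numbers for
$\tilde A^* \tilde A$, where $\tilde A$ consists of about $d$ rows of $A$
sampled according to their squared lengths. Its error is
$O(\sqrt{r \log d / d}\,) \|A\|^2$ when this is below $\|A\|^2$. We use the
version with independent choices: the $j$-th row is kept with probability
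$p_j = \min(1, d |x_j|^2 / \|A\|_F^2)$ and divided by $\sqrt{p_j}$.

\begin{corollary} \label{c: sampling}
  Let $\|A\| = 1$, $d \ge r$ and $s = \sqrt{r/d}$. Put
  $S = \tilde A^* \tilde A - A^* A$ and
  $\Lambda_* = \max(\Lambda_1(S), \Lambda_1(-S))$. Then
  $$
  \big| \E \|S\| - \Lambda_* \big| \le C \big( s^{1/3} \Lambda_*^{2/3} + s \big).
  $$
\end{corollary}

Thus for every matrix and every $d \ge r$, the error is either
$O(\sqrt{r/d}\,)$, with no logarithm, or $(1+o(1)) \Lambda_*$.

\subsection{Related results and the method}

The logarithm in Rudelson's inequality \cite{R} can be removed under
moment assumptions on the rows \cite{ALPT, SrV, Ti}. The intrinsic freeness
theory \cite{BBvH, BrvH} shows that $\lambda_1(S)$ is close to the edge of a
free model, which lies within $2\s$ of $\lambda_1(G)$; see also the Gaussian
comparison in \cite{Tr2}. The error terms in that theory include $R \log n$
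and are not small when $d$ is of order $r \log r$. Our results are
complementary. They do not resolve the scale $\s$, and they determine the
deviations that are much larger.

For Gaussian matrices it was conjectured that the quadratic form at fixed
vectors controls the logarithmic term up to a constant factor (\cite{BB},
Conjecture 1.6). This is false in general \cite{BBvH}. It is true for
independent entries \cite{BvH}, where two-sided estimates up to constants are
also known \cite{LvHY, X}. The closest exact results that we know concern
single ensembles. Sen and Vir\'ag \cite{SeV} expressed the top eigenvalue of a
random Toeplitz matrix through the $2 \to 4$ norm of the sine kernel. Bandeira
\cite{B} showed that the top eigenvalue of many random Laplacians is
essentially the largest diagonal entry. In physics, estimating a spectral tail
by the best fixed trial vector is the optimal fluctuation method of Lifshitz
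and of Halperin and Lax \cite{HL}. Theorem~\ref{t: main} is a rigorous form of
that method which assumes no underlying geometry.

In the proof, we spend a small random batch of the summands on changing the
Euclidean structure. The change shortens every fixed vector on average, and
almost preserves the eigenvectors with large eigenvalues. The remaining
summands become smaller, so the next batch can be smaller, and all batches
together use only an $O(\eta)$ fraction of the summands. Three ingredients
have well known precedents. The leave-one-out resolvent identity goes back to
\cite{MP}, see also \cite{SrV}. Repeated preconditioning by subsamples is used
in \cite{CLM}. The quadratic penalty is in the spirit of \cite{Ca}.

\section{Notation}

The scalars may be real or complex, and test vectors are taken over the same
field as the matrix. We write $|x|$ for the Euclidean norm, $\tens{x} = x x^*$,
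and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for the spectral, Frobenius and trace norms.
The order on self-adjoint matrices is $\preceq$, and $X - t$ means $X - tI$.
We have
\begin{equation} \label{variational}
  \tr X_+ = \max \{ \tr (WX) : \ 0 \preceq W \preceq I \},
\end{equation}
so $\tr X_+$ is monotone, subadditive, and at most $\|X\|_1$. For random
variables, $\xi' \prec \xi$ means that $\E \varphi(\xi') \le \E \varphi(\xi)$
for all convex functions $\varphi$.

\section{The converse to Peierls' inequality}

This section contains the proof of Theorem~\ref{t: main}. After three
elementary lemmas, we state a version of the theorem that can be proved by
induction.

\subsection{Majorants and truncation}

\begin{lemma} \label{l: majorant}
  Let $g(u) = \E \ip{Su}{u}_+$ for fixed vectors $u$. Then $\TT(S)$ is the
  supremum of $\sum_i g(u_i)$ over finite families with $\sum_i \tens{u_i} = I$.
  Moreover, there is $D \succeq 0$ such that $\tr D = \TT(S)$ and
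  $g(u) \le \ip{Du}{u}$ for all $u$.
\end{lemma}

\begin{proof}
For $W \succeq 0$, let $\phi(W)$ be the supremum of $\sum g(u_i)$ subject to
$\sum \tens{u_i} = W$. This function is finite, positively homogeneous and
concave. So it has a supporting linear functional at the interior point $I$:
$\phi(W) \le \tr (DW)$, with equality at $I$. Taking $W = \tens{u}$, we get
$0 \le g(u) \le \ip{Du}{u}$, whence $\TT(S) \le \tr D = \phi(I)$. Conversely,
if $\sum \tens{u_i} = I$, then the vector equal to $u_i/|u_i|$ with probability
$|u_i|^2/n$ is a test vector. Hence $\phi(I) \le \TT(S)$.
\end{proof}

\begin{lemma} \label{l: order}
  If $\xi$ is bounded and centered, and $f$ is nondecreasing and $1$-Lipschitz,
  then $f(\xi) - \E f(\xi) \prec \xi$. In particular, $t\xi \prec \xi$ for
  $0 \le t \le 1$.
\end{lemma}

\begin{proof}
This is classical. Both $\alpha = f(\xi) - \E f(\xi)$ and $\beta = \xi - \alpha$
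are centered nondecreasing functions of $\xi$. By convexity and Chebyshev's
association inequality,
$\E \varphi(\xi) \ge \E \varphi(\alpha) + \E \varphi'(\alpha) \beta
\ge \E \varphi(\alpha)$, where $\varphi'$ is the right derivative.
\end{proof}

We shall use this as follows: $\E \ip{Su}{u}_+$ does not increase if the $\xi_j$
in \eqref{model} are replaced by independent variables $\xi_j' \prec \xi_j$.

For a bounded centered $\xi$ and $\theta > 0$, define the {\em penalty}
$$
w_\theta(\xi) = (\xi^2 + 3 \E \xi^2) / \theta.
$$

\begin{lemma} \label{l: truncation}
  There is a centered function $\tilde \xi$ of $\xi$ such that
  $|\tilde \xi| \le 2\theta$, $\tilde \xi \prec \xi$, and pointwise
  $\tilde \xi - w_\theta(\tilde \xi) \ge \xi - w_\theta(\xi)$.
\end{lemma}

\begin{proof}
By scaling, let $\theta = 1$. Let $\chi$ be the point of $[-1,1]$ nearest to
$\xi$, and put $\tilde \xi = \chi - \E \chi$. Lemma~\ref{l: order} gives
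$\tilde \xi \prec \xi$. With $m = \E (|\xi| - 1)_+$, we have $|\E \chi| \le m$
and $\E \tilde \xi^2 \le \E \chi^2 \le \E \xi^2 - 2m$. The function
$f(y) = y - y^2$ satisfies $f(\chi) \ge f(\xi)$ and is $5$-Lipschitz on
$[-2,2]$. Therefore
$f(\tilde \xi) - 3 \E \tilde \xi^2 \ge f(\xi) - 5m - 3 \E \xi^2 + 6m$.
\end{proof}

\subsection{The inductive statement}

\begin{proposition} \label{p: induction}
  Let $0 < \theta \le 1/100$, and let $G$, $U_j$, $\xi_j$ be as in \eqref{model}
  and \eqref{parameters}, with $R = 2\theta$. Assume that for some
  $D \succeq 0$ and all vectors $u$,
  \begin{equation} \label{hypothesis}
    \E \Big\langle \Big( G + e^{40\theta} \sum_j \xi_j U_j \Big) u, u \Big\rangle_+
    \le \min \big( |u|^2, \ip{Du}{u} \big).
  \end{equation}
  Then the matrix $Z = G + \sum_j (\xi_j - w_\theta(\xi_j)) U_j$ satisfies
  $$
  \E \tr (Z - 5000)_+ \le 10 \, \frac{\s^2}{\theta} \, \tr D.
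  $$
\end{proposition}

In the real case, \eqref{hypothesis} extends to complex $u$, because each
quadratic form in it is the sum of its values at the real and imaginary
parts of $u$.

Write $U_j = \tens{x_j}$ with $|x_j| = 1$, and put $w_j = w_\theta(\xi_j)$ and
$z_j = \xi_j - w_j$. Since $w_j \le 16\theta$ and $\xi_j^2 \le \theta w_j$,
\begin{equation} \label{z}
  |z_j| \le 18\theta, \qquad z_j^2 \le 2\xi_j^2 + 2w_j^2 \le 34 \, \theta w_j.
\end{equation}
Let the {\em batch} $T$ contain each index with probability $\theta$,
independently of everything else. We write $\E_T$ for the expectation in $T$
alone. Define
$$
\hat Z = G + \frac{1}{\theta} \sum_{j \in T} z_j U_j, \qquad
Y = G + \frac{1}{1-\theta} \sum_{j \notin T} \xi_j U_j.
$$
Set $a = 6 \cdot 34 = 204$. Let $P$ be the spectral projection of $\hat Z$
for $[a, \infty)$, and let $\RR_s = (\hat Z - \mathrm{i} s)^{-1}$, so that
$\|\RR_s\| \le 1/s$. Note that $P$ and $\RR_s$ are determined by $T$ and
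$(\xi_j)_{j \in T}$.

\subsection{Fixed vectors shrink}

\begin{lemma} \label{l: shrink}
  Fix the values of all $\xi_j$. For every unit vector $x$,
  $$
  \E_T |Px|^2 \le \frac23 + e(x), \qquad \text{where} \quad
  e(x) = \E_T \int_a^\infty \ip{Y \RR_s x}{\RR_s x}_+ \, ds.
  $$
\end{lemma}

\begin{proof}
Fix $s \ge a$, and write $y_T = \RR_s x$ to show the dependence on the batch.
Adding $j$ to the batch adds $(z_j/\theta) U_j$ to $\hat Z$. By the
Sherman--Morrison formula and \eqref{z},
$$
\ip{y_{T \cup \{j\}}}{x_j} = \frac{\ip{y_{T \setminus \{j\}}}{x_j}}{1 + \zeta},
\qquad |\zeta| \le \frac{|z_j|}{\theta s} \le \frac12.
$$
For such $\zeta$ one has $\big| |1+\zeta|^{-2} - 1 \big| \le 6 |\zeta|$. Hence
$$
z_j |1 + \zeta|^{-2} \le z_j + \frac{6 z_j^2}{\theta s} \le z_j + w_j = \xi_j.
$$
It follows that
\begin{align*}
\E_T \frac1\theta \sum_{j \in T} z_j |\ip{y_T}{x_j}|^2
  &= \sum_j z_j \, \E_T |\ip{y_{T \cup \{j\}}}{x_j}|^2 \\
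  &\le \sum_j \xi_j \, \E_T |\ip{y_{T \setminus \{j\}}}{x_j}|^2
   = \E_T \frac{1}{1-\theta} \sum_{j \notin T} \xi_j |\ip{y_T}{x_j}|^2.
\end{align*}
Adding $\E_T \ip{G y_T}{y_T}$ to both sides, we obtain
$$
\E_T \ip{\hat Z (\hat Z^2 + s^2)^{-1} x}{x}
= \E_T \ip{\hat Z y_T}{y_T} \le \E_T \ip{Y y_T}{y_T}.
$$
Integration over $s \ge a$ gives $\E_T \ip{\arctan(\hat Z/a) x}{x} \le e(x)$.
It remains to note that
$\arctan(\hat Z / a) \succeq -\frac{\pi}{2} I + \frac{3\pi}{4} P$.
\end{proof}

Now let the $\xi_j$ be random again. Given $T$ and $(\xi_j)_{j \in T}$, the vector
$y = \RR_s x$ is fixed. By \eqref{hypothesis} and Lemma~\ref{l: order}, the
conditional expectation of $\ip{Yy}{y}_+$ is at most
$\min(|y|^2, \ip{Dy}{y})$. The first bound gives $\E \, e(x) \le 1/a$, so
\begin{equation} \label{EP}
  \E P \preceq 0.68 \, I.
\end{equation}

To use the second bound, apply Lemma~\ref{l: shrink} to $x = x_j$ and to the
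sum with the $j$-th term deleted. This gives
\begin{equation} \label{ej}
  \E_T \big[ \, |P x_j|^2 \, \big| \, j \notin T \big] \le \frac23 + e_j,
\end{equation}
where $e_j \ge 0$ does not depend on $\xi_j$, and
$$
\E e_j \le \E \Big[ \int_a^\infty \ip{D \RR_s x_j}{\RR_s x_j} \, ds
   \, \Big| \, j \notin T \Big]
\le 2 \, \E \int_a^\infty \tr (D \RR_s U_j \RR_s^*) \, ds.
$$
Since $w_j$ and $e_j$ are independent and
$\sum_j (\E w_j) U_j \preceq (4\s^2/\theta) I$, we conclude that
\begin{equation} \label{loss}
  \E \sum_j w_j e_j \le \frac{8\s^2}{\theta} \tr D \int_a^\infty \frac{ds}{s^2}
  \le \frac{\s^2}{\theta} \tr D.
\end{equation}

\subsection{Large eigenvalues survive}

We shall pass to the matrix $BYB$, where $B = \big( \frac12 (I + P) \big)^{1/2}$.
Condition on $T$ and $(\xi_j)_{j \in T}$. Then $BYB$ has the form
\eqref{model}, with indices $j \notin T$ and
$$
G' = BGB, \qquad U_j' = \frac{B U_j B}{b_j}, \qquad
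\xi_j' = \frac{b_j \xi_j}{1-\theta}, \qquad
b_j = |B x_j|^2 = \frac{1 + |P x_j|^2}{2}.
$$
Let $\theta' = 0.97 \, \theta$ and
$Z' = G' + \sum_{j \notin T} (\xi_j' - w_{\theta'}(\xi_j')) U_j'$,
where the penalties are computed under this conditioning.

\begin{lemma} \label{l: survive}
  For all fixed values of the $\xi_j$,
  $$
  \tr (Z - 5000)_+ \le \E_T \tr (Z' - 5000)_+ + \sum_j w_j e_j.
  $$
\end{lemma}

\begin{proof}
Put $\gamma = (0.97 (1-\theta))^{-1} \le 1 + \frac1{24}$ and $F = \hat Z - Z$.
By the definitions, $Z' = BXB$, where
\begin{align} \label{X}
X &= G + \frac{1}{1-\theta} \sum_{j \notin T} (\xi_j - \gamma b_j w_j) U_j \notag \\
  &= Z - \frac{\theta}{1-\theta} F
     + \frac{1}{1-\theta} \sum_{j \notin T} (1 - \gamma b_j) w_j U_j.
\end{align}
Let $\mu_1, \ldots, \mu_m$ be the eigenvalues of $Z$ that exceed $5000$, let
$v_1, \ldots, v_m$ be corresponding orthonormal eigenvectors, and let $\Pi$ be
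the projection onto their span. These do not depend on $T$. Set
$\omega = \sum_j w_j |\Pi x_j|^2$. We have $\E_T F = 0$ and, by \eqref{z},
\begin{equation} \label{noise}
  \E_T \sum_i |F v_i|^2 = \frac{1-\theta}{\theta} \sum_j z_j^2 |\Pi x_j|^2
  \le 34 \, \omega.
\end{equation}
Since $(\hat Z - \mu_i) v_i = F v_i$, and $\hat Z \preceq a I$ on the range
of $I - P$,
\begin{equation} \label{di}
  d_i := |(I-P) v_i| \le \frac{|F v_i|}{\mu_i - a} \le \frac{2 |F v_i|}{\mu_i}.
\end{equation}

Note that $B^{-2} = I + (I - P)$. Let $W$ be the inverse of $\Pi B^{-2} \Pi$ on
the range of $\Pi$, extended by zero. Then $B^{-1} W B^{-1}$ is an orthogonal
projection of rank $m$. By \eqref{variational},
\begin{equation} \label{test}
  \tr (Z' - 5000)_+ \ge \tr (WX) - 5000 \, m.
\end{equation}
Also, $\frac12 \Pi \preceq W \preceq \Pi$ and
$(\Pi - W)^2 \preceq \Pi - W \preceq \Pi (I-P) \Pi$.

We estimate the contributions of the three terms of \eqref{X} to $\tr(WX)$.
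For the first two, \eqref{di} gives
\begin{gather*}
\tr (WZ) \ge \sum_i \mu_i (1 - d_i^2)
  \ge \sum_i \mu_i - \frac{4}{5000} \sum_i |F v_i|^2, \\
|\tr (WF) - \tr (\Pi F)| \le \sum_i d_i |F v_i| \le \frac{2}{5000} \sum_i |F v_i|^2.
\end{gather*}
By \eqref{noise}, these two terms contribute on average at least
$\sum_i \mu_i - \frac{204}{5000} \omega$. For the third term, use
$1 - \gamma b_j \ge \frac12 (1 - |P x_j|^2) - \frac1{24}$ to get
$$
(1 - \gamma b_j) \tr (W U_j)
\ge \Big( \frac{1 - |P x_j|^2}{4} - \frac1{24} \Big) |\Pi x_j|^2.
$$
By \eqref{ej}, the third term contributes on average at least
$\frac1{24} \omega - \sum_j w_j e_j$. Since $\frac1{24} > \frac{204}{5000}$, we have
$\E_T \tr (WX) \ge \sum_i \mu_i - \sum_j w_j e_j$. Now apply \eqref{test}.
\end{proof}

\subsection{Proof of Proposition \ref{p: induction}}

We use induction on the least integer $t \ge 0$ such that
$2N\theta \cdot 0.97^t \le 1$. By \eqref{hypothesis} and Jensen's inequality,
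$G \preceq I$. So for $t = 0$ we have $Z \preceq 2I$, and there is nothing
to prove.

Let $t \ge 1$. Condition on $T$ and $(\xi_j)_{j \in T}$, and replace each $\xi_j'$
by its truncation $\tilde \xi_j'$ from Lemma~\ref{l: truncation} at the level
$\theta'$. This can only increase $Z'$. We check that $G'$, $U_j'$,
$\tilde \xi_j'$ satisfy the assumptions of the proposition with the parameters
$$
\theta', \qquad \s' = \s / (1-\theta), \qquad D' = BDB.
$$
We have $|\tilde \xi_j'| \le 2\theta'$. Since $b_j \le 1$ and $\|B\| \le 1$,
$$
\sum_{j \notin T} \E (\tilde \xi_j')^2 \, U_j'
\preceq \frac{1}{(1-\theta)^2} B \Big( \sum_j \E \xi_j^2 \, U_j \Big) B
\preceq (\s')^2 I.
$$
Finally, $e^{40\theta'} / (1-\theta) \le e^{40\theta}$. By Lemmas \ref{l: order}
and \ref{l: truncation}, the left side of \eqref{hypothesis} for the new
data at $u$ is at most that for the old data at $Bu$. So it is at most
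$\min(|u|^2, \ip{D'u}{u})$, as required.

By \eqref{EP}, $\E \tr D' = \frac12 \tr (D (I + \E P)) \le 0.84 \tr D$.
Lemma~\ref{l: survive}, \eqref{loss} and the induction hypothesis now give
$$
\E \tr (Z - 5000)_+
\le \Big( \frac{10 \cdot 0.84}{0.97 \cdot 0.99^2} + 1 \Big) \frac{\s^2}{\theta} \tr D
\le 10 \, \frac{\s^2}{\theta} \tr D.
$$
The proposition is proved. \qed

\subsection{Proof of Theorem \ref{t: main}}

Let $\theta = \eta / 80$. By scaling, it suffices to prove that
$\E \tr (S_\eta - 5001)_+ \le \TT(S)$ whenever
$$
\s^2 \le \theta / 10, \qquad R \le \eta \theta / 8.
$$

Suppose first that $G \preceq \frac12 I$. For a unit vector $u$, the variance of
$\ip{Su}{u}$ is at most $\s^2$, so $\E \ip{Su}{u}_+ \le \frac12 + \s \le 1$.
Take $D$ from Lemma~\ref{l: majorant}. To make up for the penalty, put
$$
\xi_j^\circ = (1-\eta) \xi_j + \frac2\theta (\xi_j^2 - \E \xi_j^2).
$$
As a function of $\xi_j \in [-R,R]$, this has derivative between $0$ and
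$1 - \eta/2 \le e^{-40\theta}$. Hence $e^{40\theta} \xi_j^\circ \prec \xi_j$ by
Lemma~\ref{l: order}. So the $\xi_j^\circ$ satisfy \eqref{hypothesis}, and
$\E (\xi_j^\circ)^2 \le \E \xi_j^2$. Moreover,
$$
|\xi_j^\circ| \le |\xi_j| + \frac2\theta \E \xi_j^2
\le |\xi_j| + \frac{\eta}{4} (\E \xi_j^2)^{1/2} \le 2\theta.
$$
In particular $(\xi_j^\circ)^2 \le 2\xi_j^2 + \E \xi_j^2$, and therefore
$$
\xi_j^\circ - w_\theta(\xi_j^\circ) \ge (1-\eta) \xi_j - \frac6\theta \E \xi_j^2.
$$
Thus the matrix $Z$ formed from the $\xi_j^\circ$ satisfies
$Z \succeq S_\eta - I$. Proposition~\ref{p: induction} gives
$\E \tr (S_\eta - 5001)_+ \le \tr D = \TT(S)$.

In general, let $\Pi$ be the spectral projection of $G$ for $(\frac12, \infty)$,
and let $m$ be its rank. Let $S'$ be the compression of $S$ to $\ker \Pi$. It has
the form \eqref{model} and satisfies \eqref{parameters}, so the first case
applies to it. With $F = S_\eta - G$, we have
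$$
S_\eta - 5001 = (G - 5001) \Pi + (I - \Pi)(S_\eta - 5001)(I - \Pi)
  + \big[ \Pi F + (I - \Pi) F \Pi \big].
$$
The trace norm of the last bracket is at most $2 \sqrt m \, \|F \Pi\|_F$, whose
expectation is at most $2\s m \le m/2$. Also,
$(\mu - 5001)_+ + \frac12 \le \mu$ for $\mu > \frac12$. By subadditivity,
$$
\E \tr (S_\eta - 5001)_+ \le \tr (G\Pi) + \TT(S').
$$
The right side is at most $\TT(S)$. Indeed, in Lemma~\ref{l: majorant} we can
join an eigenbasis of $G$ in the range of $\Pi$ to any admissible family for
$S'$, and $\E \ip{Su}{u}_+ \ge \ip{Gu}{u}$. \qed

\section{The eigenvalues and the spectral norm}

Here we deduce Theorems \ref{t: eigenvalues} and \ref{t: norm} and
Corollary~\ref{c: sampling}, work out an example, and discuss the assumptions.

\subsection{Proof of Theorem \ref{t: eigenvalues}}

The quantity $x + \frac nk \E (\ip{Su}{u} - x)_+$ is convex in $x$, and affine
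and weakly continuous in the law of $u$. By the minimax theorem,
\begin{equation} \label{minimax}
  \Lambda_k(S) = \min_x \Big[ x + \frac1k \TT(S - x) \Big].
\end{equation}
For $0 \le t \le n$, let
$$
\Phi(t) = \max \{ \tr (WS) : \ 0 \preceq W \preceq I, \ \tr W = t \},
\qquad \bar \Phi(t) = \E \Phi(t).
$$
Both functions are concave and are linear between consecutive integers, and
$\Phi(k) = \lambda_1(S) + \cdots + \lambda_k(S)$. By \eqref{variational}, for
every $x$,
$$
\Phi(k) \le k \eta \|S - G\| + k(x + \tau) + \tr (S_\eta - x - \tau)_+.
$$
Theorem~\ref{t: main} for $S - x$ and \eqref{minimax} give the upper bound
$\bar \Phi(k) / k \le \Lambda_k(S) + \eta \Delta + \tau$.

The lower bound requires concentration of $\Phi$. Let $V = \sum_j \xi_j^2 U_j$
and $v^2 = \s^2 + (\E \|V\|^3)^{1/3}$. Symmetrization and the contraction
principle give $\E \|V\| \le \s^2 + 4R\Delta$. By the Hoffmann-J{\o}rgensen
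inequality (\cite{LT}, Theorem 6.20),
$(\E \|V\|^3)^{1/3} \le C (\E \|V\| + R^2)$. Hence
\begin{equation} \label{v}
  v \le C (\s + \sqrt{R\Delta} + R) \le C (\s + \eta \Delta + R / \eta).
\end{equation}
We use the following case of Theorem 2 of \cite{BBLM}. If $f$ is a function of
independent variables, and $f_j$ is obtained by resampling the $j$-th of them, then
$$
\E (f - \E f)_+^6 \le C \, \E \Big( \sum_j \E' (f - f_j)_+^2 \Big)^3,
$$
where $\E'$ averages over the new samples. Take $f = \Phi(m)$ with $m$ an
integer, and let $\Pi$ be the projection onto $m$ top eigenvectors of $S$. Then
$f - f_j \le (\xi_j - \xi_j') \tr (\Pi U_j)$, where $\xi_j'$ is the new sample.
Since $0 \le \tr(\Pi U_j) \le 1$, the sum above is at most
$\tr (\Pi (V + \E V)) \le m (\|V\| + \s^2)$. Thus
\begin{equation} \label{sixth}
  \E (\Phi(m) - \bar \Phi(m))_+^6 \le C m^3 v^6,
\end{equation}
and consequently $\E (\Phi(m) - \bar \Phi(m) - vm)_+ \le C v / m^2$.
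Summing over $m$, we obtain
\begin{equation} \label{uniform}
  \E \max_{0 \le t \le n} \big( \Phi(t) - \bar \Phi(t) - vt \big) \le Cv.
\end{equation}

Choose numbers $x$ and $\alpha \in [0,1]$ such that the matrix
$W = \mathbf{1}_{(x,\infty)}(S) + \alpha \mathbf{1}_{\{x\}}(S)$ has
$\E \tr W = k$. By \eqref{minimax}, \eqref{Peierls}, \eqref{uniform} and the
concavity of $\bar \Phi$,
\begin{align*}
k \Lambda_k(S) &\le kx + \E \tr (S - x)_+ = \E \tr (WS) \le \E \Phi(\tr W) \\
  &\le \E \bar \Phi(\tr W) + vk + Cv \le \bar \Phi(k) + Cvk.
\end{align*}
In view of \eqref{v}, this is the lower bound. \qed

\subsection{Proofs of Theorem \ref{t: norm} and Corollary \ref{c: sampling}}

Suppose that nonnegative numbers $\mu, \Lambda, s$ satisfy
\begin{equation} \label{all eta}
  |\mu - \Lambda| \le C (\eta \mu + s / \eta^2)
  \qquad \text{for all } 0 < \eta \le 1/2.
\end{equation}
A small constant $\eta$ gives $\mu \le 2\Lambda + Cs$. The choice
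$\eta = \min(\frac12, (s/\mu)^{1/3})$ then gives
$|\mu - \Lambda| \le C (s^{1/3} \Lambda^{2/3} + s)$. So in both cases it is
enough to check \eqref{all eta}.

For Theorem~\ref{t: norm}, let $\delta_j$ be the indicator of $j \in Q$,
$S = \sum_j \delta_j \, \tens{x_j}$ and $\mu = \E \|S\| = \E \|A|_Q\|^2$. This is
\eqref{model} with $\xi_j = (\delta_j - p_j) |x_j|^2$. We have
$\Delta \le 2\mu$ and can take $\s^2 = R \|G\| \le R\mu$. Since
$\sqrt{R\mu/\eta} \le \eta \mu + R/\eta^2$, Theorem~\ref{t: eigenvalues} with
$k = 1$ gives \eqref{all eta} with $s = R$.

For Corollary~\ref{c: sampling}, the rows with $p_j = 1$ do not contribute to $S$.
The other nonzero rows have $|x_j|^2 / p_j = r/d$. So \eqref{parameters} holds
with $R = \s^2 = r/d$, and $R \le \s = s$. By \eqref{sixth} with $m = 1$,
$$
0 \le \E \|S\| - \max_\pm \E \lambda_1(\pm S) \le Cv.
$$
Theorem~\ref{t: eigenvalues} and \eqref{v} give \eqref{all eta} with
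$\mu = \E \|S\|$ and $\Lambda = \Lambda_*$. \qed

\begin{remark}[Poisson samples] \label{r: Poisson}
  Theorems \ref{t: norm} and \ref{t: eigenvalues} also hold for
  $S = \sum \tens{y_i}$, where the $y_i$ are a Poisson number of independent
  copies of a vector with $|y|^2 \le R$. Indeed, discretize the law of $y$ and
  approximate the Poisson multiplicities by binomial ones. This approximates
  $S$ in $L_1$ by matrices of the form \eqref{model}, and in a fixed
  dimension all quantities in the two theorems converge.
\end{remark}

\subsection{Example: sampling polynomials} \label{s: example}

Consider the complex polynomials of degree less than $n$ with the
$SU(2)$-invariant inner product. Let $k_z$, $z \in S^2$, be the normalized
reproducing kernels. Fix $b > 0$, take a uniform Poisson process on $S^2$ with
$b n \log n$ points on average, and sum over its points:
$$
S = \frac{1}{b \log n} \sum_z \tens{k_z}, \qquad \E S = I.
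$$
Let $\psi(\beta) = \int_0^1 (e^{\beta t} - 1) \, dt/t$ and
$\psi^*(x) = \sup_\beta (\beta x - \psi(\beta))$. We claim that
$$
\E \lambda_1(S) \to x_+, \qquad \E \lambda_n(S) \to x_-
\qquad \text{as } n \to \infty,
$$
where $0 < x_- < 1 < x_+$ are the two solutions of $b \, \psi^*(x) = 1$. They
exist for every $b$, since $\psi(\beta) \to -\infty$ as $\beta \to -\infty$.

Indeed, for a unit vector $u$,
$$
\frac{\log \E \exp(\beta b \log n \, \ip{Su}{u})}{b \log n}
= n \int_{S^2} \big( e^{\beta |\ip{u}{k_z}|^2} - 1 \big) \, dz.
$$
Lieb and Solovej \cite{LS} proved that the integral of any convex function of
$|\ip{u}{k_z}|^2$ is largest when $u$ is itself a reproducing kernel. In that
case $|\ip{u}{k_z}|^2$ is the $(n-1)$-th power of a uniform variable on $[0,1]$,
and the right side tends to $\psi(\beta)$. The bound
$\ES_\alpha(X) \le t^{-1} \log (\E e^{tX} / \alpha)$, $t>0$, now gives
$\Lambda_1(\pm S) \le \pm x_\pm + o(1)$. A random $k_z$ is a test vector, and for
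it the G\"artner--Ellis theorem gives the reverse inequalities. Finally,
$R = \s^2 = 1/(b \log n) \to 0$, and $\Delta$ is bounded by
Theorem~\ref{t: norm}. So Theorem~\ref{t: eigenvalues} proves the claim.

The matrix Chernoff inequality has $x \log x - x + 1$ in place of $\psi^*(x)$.
It misses both edges, and gives no lower bound at all for $b \le 1$.

\subsection{Optimality} \label{s: optimality}

Fix $R < 1$. In Remark~\ref{r: Poisson}, take $n/R$ vectors on average, uniformly
distributed on the real sphere of radius $\sqrt R$, and let $n \to \infty$. Then
$\E S = I$. The variables $\ip{y_i}{u}^2$ are subexponential on the scale $R/n$,
so $\Lambda \to 1$. By the Marchenko--Pastur law \cite{MP},
$\E \|S\| \ge (1 + \sqrt R)^2 - o(1)$. So the error in Theorem~\ref{t: norm} can
be as large as $\sqrt{R\Lambda}$, and the error in Theorem~\ref{t: eigenvalues}
can be as large as $\s$.

Theorem~\ref{t: eigenvalues} fails for general summands of rank two. Let $S$ be the
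centered adjacency matrix of the random graph $G(n, 1/n)$, so that $R, \s \le 1$.
The largest degree tends to infinity, hence so does $\E \lambda_1(S)$. Also,
$\Delta \le \E \lambda_1(S) + 2$ by the Perron--Frobenius theorem. On the other
hand, a centered Bernoulli variable with parameter $1/n$ is subgaussian with
variance proxy $C / \log n$ \cite{KS}. The same is then true of $\ip{Su}{u}$ for
every unit vector $u$, so $\Lambda_1(S) \le C$.

\section{The entropy formula}

We now prove Theorem~\ref{t: entropy} by estimating the quantity $\Lambda$ of
Theorem~\ref{t: norm}. Let $S = \sum_j \delta_j \, \tens{x_j}$ as above,
$G = p A^*A$, $L = \log r$, and $X_u = \ip{Su}{u}$ for a fixed unit vector $u$.
Note that $\|G\| \le \EE$ and $R \le \e^3 \EE$.

\subsection{The upper bound}

Let $t \ge 1$, and let $\Omega$ be an event of probability at least $e^{-tL}$.
The conditional law of $(\delta_j)$ given $\Omega$ has relative entropy at most
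$tL$. By superadditivity, $w_j = \E [\delta_j \,|\, \Omega]$ satisfy
$\sum h(w_j) \le tL$. By convexity of $h$, the weights $p + (w_j - p)/t \ge w_j/t$
are admissible in the definition of $\EE$. Thus $\E [X_u \,|\, \Omega] \le t\EE$.
It follows that $\P (X_u > t\EE) \le e^{-tL}$, and by integration
$$
\E (X_u - \EE)_+ \le \frac{\EE}{rL}.
$$
Let $x = \EE + R$. Setting one $\delta_j$ equal to $1$ increases $X_u$ by at
most $R$, so
$$
x \, \E (X_u - x)_+ \le \sum_j |\ip{u}{x_j}|^2 \, \E \, \delta_j (X_u - x)_+
\le \ip{Gu}{u} \, \E (X_u - \EE)_+.
$$
Averaging over a test vector and using $\tr G = r \|G\|$, we get
$\TT(S - x) \le \|G\| / L$. By \eqref{minimax},
$\Lambda \le \EE + R + \EE / L$. Theorem~\ref{t: norm} gives the upper bound.

\subsection{The lower bound}

Let $A$ be transitive. We can assume that $\e < 1/10$. Since
$\E \|S\| \ge \|G\|$, we can also assume that $\|G\| \le (1-\e) \EE$. Let $w$
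attain the maximum in the definition of $\EE$; we can take all $w_j \ge p$. Let
$u$ be a top unit eigenvector of $\sum w_j \, \tens{x_j}$. Then
$$
u = (\EE - G)^{-1} \sum_j c_j x_j, \qquad c_j = (w_j - p) \ip{u}{x_j}.
$$
Since $h''(y) \ge 1/y$, we have $h(w_j) \ge (w_j - p)^2 / (2 w_j)$. The
Cauchy--Schwarz inequality gives $\sum |c_j| \le \sqrt{2L\EE}$.

We first show that the orbit of $u$ has a large numerical rank. Let $g$ be a Haar
distributed element of the group, and consider the norm
$$
\|y\|_\circ = \|\E \tens{gy}\|^{1/2} = \max_{|z| = 1} \big( \E |\ip{gy}{z}|^2 \big)^{1/2}.
$$
By transitivity, $\|x_j\|_\circ^2 = \|A\|^2 / N \le R/r$. The matrix
$(\EE - G)^{-1}$ commutes with the group and has norm at most $1/(\e \EE)$. Hence
$$
\|u\|_\circ^2 \le \frac{2L\EE}{\e^2 \EE^2} \cdot \frac Rr \le \frac Lr.
$$
Fix $x$, and take the matrix $D$ of Lemma~\ref{l: majorant} for $S - x$. All the
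variables $X_{gu}$ have the law of $X_u$. Therefore
\begin{equation} \label{orbit}
  \E (X_u - x)_+ \le \E \ip{Dgu}{gu} \le \frac Lr \, \TT(S - x).
\end{equation}

Next we bound the upper tail of $X_u$ from below. Under a new measure $\P'$, let
the $\delta_j$ be independent with means $p + (1 - 3\e)(w_j - p)$. The relative
entropy of $\P'$ with respect to $\P$ is at most $(1 - 3\e) L$. Under $\P'$, the
mean of $X_u$ lies between $(1 - 3\e) \EE$ and $\EE$, and its variance is at most
$R\EE \le \e^3 \EE^2$. By Chebyshev's inequality, the event
$\Omega = \{ X_u \ge (1 - 4\e) \EE \}$ has $\P'(\Omega) \ge 1 - \e$. The data
processing inequality gives
$$
\log \frac{1}{\P(\Omega)} \le \frac{(1 - 3\e) L + \log 2}{1 - \e} \le L - \log L,
$$
because $\e L \ge \log L \ge \log 2$. So $\P(\Omega) \ge L/r$, and \eqref{orbit}
yields
$$
\TT(S - x) \ge \big( (1 - 4\e) \EE - x \big)_+ \qquad \text{for all } x.
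$$
By \eqref{minimax}, $\Lambda \ge (1 - 4\e) \EE$. An application of
Theorem~\ref{t: norm} finishes the proof. \qed

\end{document}
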